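# Position Bias as a Defense against List Poisoning in Online Learning to Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

A list poisoning attacker sees each list that an online ranker chooses and replaces some items before the user sees them. Wang et al. (2023) showed that, on a fixed click model, this defeats every no-regret ranker at sublinear cost, and they asked for robust rankers. We show that rarely examined positions provide a defense with no counterpart in multi-armed bandits. For every position-based model with known examination probabilities, we determine the trade-off between regret without attack and regret under an unknown attack budget $C$. The bounds match up to logarithms and the mean number of examined positions. With $L$ items and geometrically decaying examination, $O(\log T)$ positions give regret $\tilde O(\sqrt{LT}+LC)$ for all $C$ at once. This is impossible with one position, and impossible against click poisoning. We also give a deterministic ranker that does not know the click model. On deep lists its regret is polylogarithmic in $T$ and linear in $C$, provided that replacements do not boost other items. This condition cannot simply be dropped.

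## 1 Introduction

In online learning to rank (OLTR), a ranker repeatedly shows $K$ of $L$ items and learns from the clicks. Low-regret rankers are known for the cascade model (Kveton et al., 2015), the position-based model (Lagrée et al., 2016) and general stochastic click models (Zoghi et al., 2017; Lattimore et al., 2018). This literature treats the rare examination of low positions as an obstacle to learning.

These rankers can be manipulated. Wang et al. (2023) introduced *list poisoning*, in which the attacker edits the list on its way to the user. They proved that it forces any no-regret ranker to promote a target item at cost $o(T)$, and they left robust ranking open. Results on bandits suggest that little can be done. When the attacker sees the action, a budget comparable to the learner's regret causes linear regret (Liu and Shroff, 2019; He et al., 2022). With $L$ arms, regret $\tilde O(\sqrt{LT}+LC)$ is attainable if the budget $C$ is known, but an additive bound must grow like $C^2$ if it is not (X. Wang et al., 2024). Randomization does not help, because the attacker sees its outcome.

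A ranker has another source of randomness: whether the user examines a position. A list poisoner must pay before this is decided. Testing an item at a position with examination probability $\chi$ costs the ranker about $\chi$ clicks, while spoiling the test costs the attacker a whole replacement. In this paper we work out what this asymmetry is worth.

- We give an explicit function $\Phi$ of the examination probabilities that describes the trade-off between regret and robustness. One efficient ranker attains it for all budgets (Theorem 1), and we prove a corresponding lower bound (Theorem 2).
- Under geometric decay, $O(\log T)$ positions give regret $\tilde O(\sqrt{LT}+LC)$ with $C$ unknown. With a fixed number $K$ of positions and the best examination probabilities, the first term becomes $L(T/L)^{1/(2-2^{1-K})}$, and this exponent is optimal (Corollaries 1 and 2).
- A ranker need not know the click model if replacements do not boost other items (Theorem 3). When they do, depth can be useless (Theorem 4).

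These results are consistent with Wang et al. (2023), whose cost bound divides by the smallest regret gap of a list. That gap is constant for a fixed click model, but it shrinks with the examination probability of the last position. Our bounds hold for finite $T$ and track this dependence.

## 2 Preliminaries

### 2.1 Online learning to rank

Item $i\in[L]$ has unknown attractiveness $\alpha(i)\in[0,1]$. A list $a$ is a permutation of $[L]$, of which $a(1),\dots,a(K)$ are shown. Given the past, a user who is shown $a$ clicks position $k\le K$ with probability $v(a,k)$. The ranker knows the horizon $T\ge2$ and chooses lists $a_1,\dots,a_T$. With $a^*$ maximizing the expected number of clicks, its regret is

$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\sum_{k=1}^K\big(v(a^*,k)-v(a_t,k)\big).$$

### 2.2 Stochastic click models

**Position-based model (PBM).** Positions are clicked independently, and $v(a,k)=\chi_k\alpha(a(k))$. The *profile* satisfies $1=\chi_1\ge\dots\ge\chi_K>0$, and $\chi_k=0$ for $k>K$. We write $H_k=\sum_{m\ge k}\chi_m$ and $H=H_1$. Thus $H$ is the mean number of examined positions. It is constant under geometric decay and $O(\log K)$ when $\chi_k=O(1/k)$.

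**Cascade model with abandonment.** The user scans from the top, clicks the first attractive item and stops. After each skipped item the user continues with probability $\gamma$. Hence $v(a,k)=\gamma^{k-1}\alpha(a(k))\prod_{m<k}(1-\alpha(a(m)))$.

### 2.3 Threat models

We use the two threat models of Wang et al. (2023). In both, the attacker knows the click model, the ranker and the history.

**List poisoning.** The attacker sees $a_t$ and replaces the items at some positions by any other items, possibly from outside $[L]$. The user responds to the edited list, and the ranker sees only which positions were clicked. Each replacement costs 1.

**Click poisoning.** The attacker sees $a_t$ and the clicks, then flips click indicators at cost 1 each.

An attacker has *budget* $C$ if its total cost never exceeds $C$. The ranker is not told $C$. Small regret also prevents promotion: in the PBM, each round with a target $\tilde a$ on top has regret at least $(1-\chi_2)(\max_i\alpha(i)-\alpha(\tilde a))$.

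## 3 Multi-depth exploration strategy

This section concerns the PBM with a known profile. We fix a target $R\in[\sqrt{2LHT},\,T]$ for the regret without attack.

### 3.1 The damage function

For $h\in[0,H]$, distribute examination mass $h$ over the positions from the bottom up:

$$z_k(h)=\min\Big\{1,\max\Big\{0,\frac{h-H_{k+1}}{\chi_k}\Big\}\Big\},\qquad N(h)=\sum_{k=1}^K z_k(h).$$

Then $\sum_k\chi_kz_k(h)=h$. Since $z(h)$ is the greedy solution of a fractional knapsack problem,

$$N(h)=\max\Big\{\sum_kz_k:\ z\in[0,1]^K,\ \sum_k\chi_kz_k\le h\Big\}.\tag{1}$$

**Definition 1 (Damage function).** For $D\in[R/H,T]$, let

$$h^+(D)=\frac RD,\qquad h^-(D)=\frac{LT}{D^2},\qquad w(D)=N(h^+(D))-N(h^-(D)).$$

The damage function is

$$\Phi_R(C)=\max\{D\in[R/H,T]:\ D\,w(D)\le LC\},$$

with value 0 if the set is empty.

The range of $R$ ensures $h^-\le h^+/2\le H/2$. In particular $w>0$ and $\Phi_R(0)=0$.

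To interpret the definition, suppose the attacker seeks damage $D$ by hiding an item that is better than the rest by $D/T$. The ranker can afford examination mass $R/D$ per round for apparently inferior items, which fills $N(h^+)$ positions. The lowest $N(h^-)$ of them yield too few clicks to reveal the gap, so the attacker ignores them. The hidden item appears in the others about $Tw/L$ times and must be replaced in a fraction $D/T$ of these. The cost is about $Dw/L$.

### 3.2 The ranker

Multi-depth exploration (`MDE`) runs one test for each level of accuracy, and coarser tests use deeper positions. A fine estimate may refine a coarse one but cannot overrule it. Clicks at prominent positions are down-weighted, which limits the effect of any single replacement.

**Algorithm 1: Multi-Depth Exploration (`MDE`)**

Set $J=\lceil\log_2T\rceil$, $\Lambda=\ln(4LJ^2T)$, $\lambda=8\max\{J,\Lambda\}$, $\beta=64J$ and $\hat\alpha\equiv0$. Epoch $e=1,2,\dots$ has $n=2^e$ rounds and proceeds as follows.

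1. Let $\hat a$ sort the items by decreasing $\hat\alpha$. For $j\in[J]$, put $\Delta_j=2^{-j}$ and $D_j=\Delta_jn/\lambda$. Scale $j$ is *active* if $D_j\ge R/H$.
2. For each active $j$, let $k_j$ be the first position in the support of $z(h^+(D_j))$. Let $\tau_j$ be the examination probability of the first position in the support of $z(h^-(D_j))$. Item $i$ is *eligible* at $j$ if $\hat\alpha(i)\ge\hat\alpha(\hat a(k_j))-\beta\Delta_j$. Let $m_j$ be the number of eligible items.
3. In each round, draw $j\in[J]$ uniformly. If $j$ is inactive, show $\hat a$. Otherwise set $s=k_j$ with probability $z_{k_j}(h^+(D_j))$, and $s=k_j+1$ otherwise. Show $\hat a$ with positions $s,\dots,m_j$ uniformly shuffled.
4. For each active $j$ and eligible $i$, let $S_{ij}$ count the clicks on $i$ in this epoch's rounds of scale $j$. A click at position $k$ has weight $\min\{1,\tau_j/\chi_k\}$. With the expectation taken over step 3, put
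$$\mu_{ij}=\frac nJ\,\mathbb E\big[\min\{\tau_j,\chi_{a^{-1}(i)}\}\mid j\big],\qquad I_{ij}=\Big[\frac{S_{ij}}{\mu_{ij}}-\Delta_j,\ \frac{S_{ij}}{\mu_{ij}}+\Delta_j\Big].$$
5. For each $i$, intersect $[0,1]$ with $I_{i1},I_{i2},\dots$ in turn. Stop before the first $j$ that is inactive, at which $i$ is ineligible, or that would make the intersection empty. Set $\hat\alpha(i)$ to the midpoint.

**Theorem 1 (Upper bound).** *For every profile, every $\alpha$ and every list poisoning attacker with budget $C$, `MDE` satisfies*

$$\mathrm{Reg}(T)=O\Big(R\log^3T+\log^2T\sum_{k=1}^K\chi_k\Phi_R(C/k)\Big)=\tilde O\big(R+H\,\Phi_R(C)\big).$$

**Theorem 2 (Lower bound).** *Fix any profile and $L\ge2K$. Suppose that a ranker has $\mathrm{Reg}(T)\le2^{-13}R$ for every $\alpha$ when there is no attack.*

*(a) For every $C$, some $\alpha$ and some list poisoning attacker with budget $C$ force $\mathrm{Reg}(T)\ge2^{-11}\Phi_R(C)$. The attacker only inserts an item of zero attractiveness.*

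*(b) Some $\alpha$ and some click poisoning attacker with budget $R/L$ force $\mathrm{Reg}(T)\ge2^{-11}T$.*

Theorems 1 and 2(a) differ by logarithmic factors in the regret without attack, and by logarithmic factors and $H$ in the damage. Part (b) shows that no profile helps once the attacker sees the clicks before paying.

### 3.3 How deep must the list be?

**Corollary 1 (Gradual decay).** *Suppose $\chi_k\le\rho\chi_{k+1}$ for all $k<K$, where $\rho\ge1$. Then `MDE` has*

$$\mathrm{Reg}(T)=O\big((R+\rho LC)\log^3T\big)$$

*for all $C<R/(2L\chi_K)$, and for all $C$ if $\chi_K\le R/T$. Conversely, every profile has $\Phi_R(C)=T$ for $C\ge R/(L\chi_K)$. If $\chi_k=\gamma^{k-1}$ with $\gamma<1$, then $R+\Phi_R(C)\ge\min\{T,\ LC/(2+\log_{1/\gamma}T)\}$.*

For constant $\gamma<1$ and $K\ge1+\frac12\log_{1/\gamma}T$, the regret is therefore $\tilde O(\sqrt{LT}+LC)$ for every $C$. The term $LC$ is optimal up to logarithms.

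A platform may also be able to choose how visible its positions are. Very few positions then suffice.

**Corollary 2 (Few positions).** *Fix $K\ge2$, let $L\ge2K$, and put $R_K=L(T/L)^{1/(2-2^{1-K})}$. Constants may depend on $K$.*

*(a) If $T/L$ is large enough, there is a profile, depending on $T/L$, on which `MDE` has regret $\tilde O(R_K+LC)$ for all $C$.*

*(b) On any profile, if a ranker has regret at most $\kappa(Q+LC)$ for all $\alpha$ and $C$, where $\kappa\ge1$, then $\kappa Q+\sqrt{LT}=\Omega(R_K/\kappa^2)$.*

Two positions give the exponent $2/3$, and three give $4/7$.

## 4 Demote-then-check strategy

We now remove the knowledge of the click model. For the analysis, label the items by decreasing attractiveness, let $a^*$ be the sorted list, and put $v_k^*=v(a^*,k)$. Let $b^{i\leftrightarrow j}$ be the list $b$ with items $i$ and $j$ exchanged.

**Assumption 1 (Click model).** The probability $v(a,k)$ depends only on $a(1),\dots,a(k)$. The list $a^*$ is optimal, and $v_1^*\ge\dots\ge v_K^*>0$. There is an $\varepsilon\in(0,1)$ such that $v(b^{i\leftrightarrow j},k)\le(1-\varepsilon)v(b,k)$ whenever $k\le K$, $j=b(k)\le K$ and $i>j$.

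The last condition follows from Assumption 3 of Lattimore et al. (2018), with $1-\varepsilon=\max_{j\le K,\,j<L}\alpha(j+1)/\alpha(j)$. Both models of Section 2.2 satisfy Assumption 1 when the attractiveness values are distinct and lie in $(0,1)$.

**Assumption 2 (No boosting).** Let $k\le K$ and $j=b(k)\le K$. Any list served in place of $b$ has click probability at most $v(b,k)$ at position $k$. For $i>j$, any list served in place of $b^{i\leftrightarrow j}$ has click probability at most $(1-\varepsilon)v(b,k)$ there.

Without attack, this follows from Assumption 1. In the PBM it holds, with the above $\varepsilon$, whenever the inserted items are no more attractive than item $K+1$. This covers the attacker of Wang et al. (2023).

### 4.1 Defense without knowing the click model

Demote-then-check (`DTC`) accepts that an item beats its lower neighbor only if it wins at the *lower* position. The neighbor stays there for a long time, so suppressing it is expensive. The upper item visits briefly, and suppressing it can only make the check fail.

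Let $g=3\sqrt{\ln(2KT^4)}$. A count $Y$ from $n'$ rounds *beats* a count $X$ from $n$ rounds if

$$(\sqrt Y-g)/\sqrt{n'}>(\sqrt X+g)/\sqrt n.$$

Write $a[k,s]$ for the list $a$ with positions $k$ and $s$ exchanged, so that $a[k,k]=a$.

**Algorithm 2: Demote-Then-Check (`DTC`)**

The input is an integer $M_0\ge4g^2$. The first *stage* has $M=M_0$. A stage shows each item on top for $M$ rounds, and lets $a$ sort the items by their clicks there. It then runs epochs with $n=M,2M,4M,\dots$.

1. For $k=K,K-1,\dots,1$, show each list $a[k,s]$ with $k\le s\le L$ for $n$ rounds, and let $Z_s$ count its clicks at position $k$. Stop at the first $k$ with $\max_sZ_s\ge M$, and call it the *floor*. If there is none, the floor is 0 and the epoch passes at once.
2. Let $k$ be the floor, and let $X_m$ count the clicks at position $m$ in the latest $n$ showings of $a[k,k]$. For $m=2,\dots,k$, show $a[m-1,m]$ for $n_m=\lceil nM/\max\{M,X_m\}\rceil$ rounds, and let $Y_m$ count its clicks at position $m$.
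3. The epoch *passes* if $Y_m$ beats $X_m$ for $2\le m\le k$, and $Z_k$ beats $Z_s$ for all $s>k$. If it fails, start a new stage with $M$ doubled. If it passes and $k=K$, show $a$ in all remaining rounds.

Put $V_k=\sum_{m=k}^Kv_m^*$, $V_0=V_1$ and $\sigma=\max_{k\le K}V_{k-1}/v_k^*$. Let $u$ be the click probability of item $K$ at the top position. Let $\bar v$ bound the click probability at position $K$ on all served lists. The ranker knows none of these quantities.

**Theorem 3 (Unknown click model).** *Under Assumptions 1 and 2, `DTC` satisfies*

$$\mathrm{Reg}(T)=O\Big(KL\sigma\Big(M_0+\frac{\log(KT)}{u\varepsilon^2}+\frac C\varepsilon\Big)\log T\Big)$$

*for every budget $C\le\varepsilon M_0/(8\bar v)$. If $\bar v\le M_0/T$, the bound holds for every $C$.*

For example, take a PBM with $\chi_k=\gamma^{k-1}$ for an unknown constant $\gamma<1$. Let $K=\lceil1+\log_{1/\gamma}T\rceil$, with $L=2K$ attractiveness values evenly spaced in $[1/4,1]$. With $M_0=\lceil4g^2\rceil$, the regret is $(1+C)\,\mathrm{polylog}(T)$ for all $C$.

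### 4.2 Attack when items compete for clicks

In the cascade model, an unattractive replacement sends more users to the items below it. This lets the attacker forge the check above, and it defeats other general rankers as well.

**Theorem 4 (Boosting defeats depth).** *For all $L>K\ge2$, there are a cascade model with $\gamma=1/2$, a list poisoning attacker and a click model $v'$ with the following properties. The model $v'$ satisfies Assumption 1 and Assumptions 1–4 of Lattimore et al. (2018). Any ranker with regret $R'$ on $v'$, when attacked in the cascade model, puts a fixed suboptimal item on top in at least $T-45R'$ rounds in expectation. The expected attack cost is at most $15R'$.*

## 5 Related Work

**Online learning to rank.** Combes et al. (2015) and Lagrée et al. (2016) explore at the last position to reduce regret. Shuffling within blocks comes from Zoghi et al. (2017) and Lattimore et al. (2018), and exchanging neighbors from Li et al. (2019). The exponent in Corollary 2 is that of bandits with $K$ batches (Perchet et al., 2016; Gao et al., 2019), and it arises from the same recursion.

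**Adversarial attacks.** Jun et al. (2018) and Liu and Shroff (2019) study reward poisoning in bandits. Liu and Lai (2020) introduce action manipulation and give a defense for a known budget. Wang et al. (2023) and Zuo et al. (2023) attack rankers. Theorem 2(b) adapts the standard bandit argument (Liu and Shroff, 2019; He et al., 2022) and is included for contrast.

**Robust learning.** Lykouris et al. (2018) and Gupta et al. (2019) handle an unknown budget when the corruption is fixed before the learner's random choice. Chen et al. (2022) treat adversarial losses in the PBM with that timing. Golrezaei et al. (2021) and Ghaffari et al. (2025) adapt techniques from this line to cascade-type models. To our knowledge, no earlier work uses position bias as the source of robustness.

Several of our tools are borrowed. Re-estimation in each epoch follows Gupta et al. (2019). The induction in Appendix B follows Simchi-Levi and Xu (2022). Intersecting intervals across scales is in the style of Lepski (1990).

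## 6 Conclusion

In the PBM, robustness to list poisoning is governed by the examination profile. Deep lists allow near-optimal regret together with a nearly linear attack cost, even when the attacker sees every list. The protection has limits. For a fixed profile and $T\to\infty$, it raises the cost of causing linear regret only by the constant factor $1/\chi_K$. It also does not extend to click poisoning.

Two questions remain. One is to close the factor $H$ between Theorems 1 and 2. The other is to find the trade-off for a known cascade model with abandonment.

## Appendix A: Notations and a concentration inequality

| Symbol | Meaning |
|---|---|
| $z^+,\ z^-$ | $z(h^+(D))$ and $z(h^-(D))$ for the $D$ under discussion |
| $r(a)$ | Regret of list $a$ in one round |
| $r_e(a)$ | The same regret computed with the estimate $\hat\alpha$ used in epoch $e$ |
| $x_a(U)$ | Examination mass $\sum_{k:\,a(k)\in U}\chi_k$ of an item set $U$ |
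| $C_i$ | Number of rounds in which item $i$ is replaced |

**Lemma 1.** *Let $Z_1,\dots,Z_n\in[0,1]$ be adapted to a filtration, with conditional means $p_t$. For $\xi\in(0,1]$ and $\Lambda>0$, with probability at least $1-2e^{-\Lambda}$,*

$$\Big|\sum_tZ_t-\sum_tp_t\Big|\le\xi\sum_tp_t+\frac\Lambda\xi.$$

*Proof.* We have $e^x\le1+x+x^2$ for $x\le1$, and the conditional variance of $Z_t$ is at most $p_t$. Hence $\exp(\pm\xi\sum(Z_t-p_t)-\xi^2\sum p_t)$ are supermartingales. Apply Markov's inequality. ∎

## Appendix B: Proof of Theorem 1

We first prove three lemmas about one epoch of length $n$. For an active scale $j$, we evaluate $h^\pm$, $z^\pm$ and $w$ at $D_j\in[R/H,T]$, and write $\tau=\tau_j$. Note that $\Delta_jh^+=\lambda R/n$.

**Lemma 2.** *In epoch $e$, the list drawn in step 3 has $\mathbb E\,r_e(a)\le\beta\lambda R/n$. Every item $i$ eligible at an active scale $j$ has*

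$$\mu_{ij}\ge\frac{n}{JL}\,(h^-+\tau w).$$

*Proof.* At an inactive scale $r_e(a)=0$. At an active scale, the shuffled items have estimates within $\beta\Delta_j$ of each other, so $r_e(a)\le\beta\Delta_jH_s$. The first claim follows from $\mathbb EH_s=h^+$.

Put $f_k=\min\{\tau,\chi_k\}$, which is nonincreasing in $k$. Given $s$, an eligible item either stays above position $s$ or is uniform on $s,\dots,m_j$. In both cases the mean of $f$ at its position is at least $\frac1L\sum_{k\ge s}f_k$. Averaging over $s$ gives $\frac1L\sum_kz_k^+f_k$.

The vector $z^-$ is supported where $\chi_k\le\tau$. The nonnegative vector $z^+-z^-$ is supported where $\chi_k\ge\tau$. Therefore $\sum_kz_k^+f_k=h^-+\tau w$. ∎

**Lemma 3.** *With probability at least $1-1/T$, the following holds in all completed epochs. If $i$ is eligible at an active scale $j$ and $D_j>\Phi_R(C_i)$, then $\alpha(i)\in I_{ij}$.*

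*Proof.* Condition on the start of the epoch, and put $\mu=\mu_{ij}$ and $\xi=\Delta_j/8$. Since $n\le T$, Lemma 2 gives

$$\mu\ge\frac{nT}{JD_j^2}\ge\frac{\lambda^2}{J\Delta_j^2}\ge\frac{\Lambda}{\xi^2}.$$

Let $b_t=\alpha(i)\min\{\tau,\chi_{a_t^{-1}(i)}\}$ if round $t$ has scale $j$, and $b_t=0$ otherwise. The $b_t$ are independent, and their sum has mean $\mu\alpha(i)$. Let $p_t$ be the conditional mean of the contribution of round $t$ to $S_{ij}$, given everything up to and including the attacker's move.

Apply Lemma 1 to the $b_t$ and to these contributions. Except with probability $4e^{-\Lambda}$,

$$\Big|\sum b_t-\mu\alpha(i)\Big|\le2\xi\mu,\qquad\Big|S_{ij}-\sum p_t\Big|\le\xi\sum p_t+\xi\mu.$$

There are at most $J$ epochs, so the union bound over epochs, scales and items costs at most $1/T$.

We have $p_t=b_t$ unless $i$ is replaced in round $t$, and always $|p_t-b_t|\le\tau$. If $D_j>\Phi_R(C_i)$, then $D_jw>LC_i$. Lemma 2 then gives

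$$\mu\ge\frac{n\tau C_i}{JD_j}=\frac{\lambda\tau C_i}{J\Delta_j}\ge\frac{\tau C_i}{\xi}.$$

Thus $|\sum p_t-\sum b_t|\le\xi\mu$, and so $\sum p_t\le2\mu$. Adding the three errors gives $|S_{ij}-\mu\alpha(i)|\le6\xi\mu\le\Delta_j\mu$. ∎

Let $\hat\alpha'$ be the estimate produced at the end of epoch $e$. Define

$$E(a)=\sum_k\chi_k\big|\hat\alpha'(a(k))-\alpha(a(k))\big|,\qquad\Psi=\sum_k\chi_k\Phi_R(C/k),\qquad B=4\lambda\big((J+1)R+\Psi\big).$$

**Lemma 4.** *On the event of Lemma 3, every list $a$ has $E(a)\le r_e(a)/16+B/n$.*

*Proof.* Let $O_j$ be the set of items ineligible at an active scale $j$. For an item $i$, take the first $j$ such that $j$ is inactive, or $D_j\le\Phi_R(C_i)$, or $i\in O_j$. It exists because scale $J$ is inactive.

All earlier intervals contain $\alpha(i)$, so step 5 uses all of them. Hence $|\hat\alpha'(i)-\alpha(i)|\le4\Delta_j$. The three cases give

$$|\hat\alpha'(i)-\alpha(i)|\le\frac{4\lambda R}{Hn}+\frac{4\lambda\Phi_R(C_i)}n+4\sum_{j\text{ active}}\Delta_j\mathbf 1\{i\in O_j\}.\tag{2}$$

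Next, let $U_y=\{i:\hat\alpha(i)\ge y\}$. Then

$$r_e(a)=\int_0^1\big(x_{\hat a}(U_y)-x_a(U_y)\big)\,dy,$$

and the integrand is nonnegative. Suppose $O_j\ne\emptyset$. The interval of length $\beta\Delta_j$ ending at $\hat\alpha(\hat a(k_j))$ then lies in $[0,1]$. For $y$ in this interval, $U_y$ contains the first $k_j$ items of $\hat a$ and is disjoint from $O_j$. So $x_{\hat a}(U_y)\ge H-H_{k_j+1}\ge H-h^+$, and $x_a(U_y)\le H-x_a(O_j)$. It follows that

$$\Delta_jx_a(O_j)\le\frac{r_e(a)}\beta+\frac{\lambda R}n,\tag{3}$$

which is also true when $O_j=\emptyset$.

The $k$-th largest $C_i$ is at most $C/k$, and $\Phi_R$ is nondecreasing. By rearrangement, $\sum_k\chi_k\Phi_R(C_{a(k)})\le\Psi$. Sum (2) with weights $\chi_k$, then use (3) and $\beta=64J$. ∎

*Proof of Theorem 1.* Work on the event of Lemma 3. We show by induction that, for all $e$ and $a$,

$$r_e(a)\le2r(a)+\frac{7B}{2^e},\qquad r(a)\le2r_e(a)+\frac{7B}{2^e}.\tag{4}$$

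For $e=1$ this holds because $r_1=0$ and $r\le H\le R$.

Assume (4) for $e$. Lemma 4 gives $E(a)\le r(a)/8+b$, where $b=23B/(16\cdot2^e)$. Comparing values under $\alpha$ and $\hat\alpha'$,

$$r(a)\le r_{e+1}(a)+E(a^*)+E(a)\le r_{e+1}(a)+r(a)/8+2b.$$

Hence $r(a)\le\frac87r_{e+1}(a)+\frac{16}7b$. In particular, the list $\hat a'$ sorted by $\hat\alpha'$ has $r(\hat a')\le\frac{16}7b$. Therefore

$$r_{e+1}(a)\le r(a)+E(\hat a')+E(a)\le\tfrac98r(a)+\tfrac{16}7b.$$

Since $\frac{16}7b=\frac{23}7B/2^e\le7B/2^{e+1}$, (4) holds for $e+1$.

By (4) and Lemma 2, the expected regret of the list distribution of an epoch, multiplied by its length, is at most $2\beta\lambda R+7B$. There are at most $J$ epochs, and the failure event contributes at most $H$. The range of $R$ implies $L\le T$, so $J$ and $\lambda$ are $O(\log T)$. The total is $O(R\log^3T+\Psi\log^2T)$. ∎

## Appendix C: Proof of Theorem 2

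**(a)** We may assume $D=\Phi_R(C)>0$. Put $c=2^{-9}$ and $\Delta=cD/T$.

*The base instance.* Items $1,\dots,K$ have attractiveness $1/2$, and the others have $1/2-\Delta$. There is no attack. Let $P_0$ be the law of the ranker's lists and observations. Let $y_k$ be the expected fraction of rounds in which position $k$ holds an item $i>K$. The regret equals $\Delta T\sum_k\chi_ky_k$, so

$$\sum_k\chi_ky_k\le h^+/16\le H/16.\tag{5}$$

The vector with entries $z_k^-+(1-z_k^-)y_k$ lies in $[0,1]^K$. Its examination mass is at most $h^-+h^+/16\le h^+$. By (1),

$$\sum_k(1-z_k^-)y_k\le w(D).\tag{6}$$

*The attacked instances.* For $i>K$, raise $\alpha(i)$ to $1/2+\Delta$. Put $q=2\Delta/(1/2+\Delta)\le4\Delta$. When $i$ is at position $k\le K$, the attacker replaces it with probability $q(1-z_k^-)$ by an item of zero attractiveness. For now, ignore the budget.

Let $P_i$ be the law of the ranker's lists and observations. Under $P_i$, item $i$ at position $k$ appears to be clicked with probability $\chi_k(1/2-\Delta+2\Delta z_k^-)$. All other clicks are as under $P_0$.

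Let $W_i$ be the sum of the replacement probabilities over all rounds, and let $X_i=\sum_t\chi_{a_t^{-1}(i)}$. Both are functions of the ranker's lists. We bound three averages over the $L-K\ge\max\{K,L/2\}$ choices of $i$.

1. The inequality $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$ shows that a display of $i$ at position $k$ adds at most $20\Delta^2\chi_kz_k^-$ to $\mathrm{KL}(P_0\|P_i)$. By the chain rule, $\sum_i\mathrm{KL}(P_0\|P_i)\le20\Delta^2Th^-=20c^2L$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $\sqrt{20}\,c\le1/8$.
2. By (6), the average of $\mathbb E_0W_i$ is at most $2qTw(D)/L\le8cC$. So the average of $P_0(W_i>C/8)$ is at most $64c=1/8$.
3. By (5), the average of $\mathbb E_0X_i$ is at most $T/16$. So the average of $P_0(X_i>T/2)$ is at most $1/8$.

Hence some $i$ has $P_i(W_i\le C/8,\ X_i\le T/2)\ge5/8$.

*Enforcing the budget.* Count the replacements made in rounds where the running sum defining $W_i$, including the current round, is at most $C/8$. This count has mean at most $C/8$, so it exceeds $C$ with probability at most $1/8$. Thus, with probability at least $1/2$, the total cost is at most $C$ and $X_i\le T/2$.

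An attacker that skips any replacement exceeding its budget behaves identically on this event. The regret of round $t$ is at least $\Delta(1-\chi_{a_t^{-1}(i)})$. Therefore $\mathrm{Reg}(T)\ge\Delta T/4=2^{-11}D$.

**(b)** Use the same instances with $D=T$, and erase each click on $i$ with probability $q$. Then $P_i=P_0$. The erasure probabilities, given the lists, sum to $W_i=2\Delta X_i$. By (5), the average of $\mathbb E_0W_i$ is at most $cR/(4L)$, which is at most $8cC$ for $C=R/L$. The rest of the argument is unchanged. ∎

## Appendix D: Proofs of the corollaries

*Proof of Corollary 1.* Let $k$ be the first position in the support of $z^+$. The vector $z^+-z^-$ has examination mass at least $h^+/2$ and is supported on positions $k,\dots,K$. So $w\ge h^+/(2\chi_k)$.

If $k<K$, then $h^+\ge\chi_{k+1}\ge\chi_k/\rho$, which gives $w\ge1/(2\rho)$. If $k=K$, then $Dw\ge R/(2\chi_K)$. This exceeds $LC$ when $C<R/(2L\chi_K)$, and it gives $w\ge1/2$ when $\chi_K\le R/T$. Under either hypothesis, $\Phi_R(C')\le2\rho LC'$ for all $C'\le C$. Apply Theorem 1 with $\sum_k\chi_k/k\le1+\ln K$.

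For the converse, $N(h)\le h/\chi_K$ gives $Tw(T)\le R/\chi_K$.

For the geometric profile, $z_k^+>z_k^-$ requires $H_{k+1}<h^+$ and $H_k>h^-$. Since $H_{k+1}\le\gamma H_k$ and $h^+/h^-\le T$, at most $2+\log_{1/\gamma}T$ positions qualify. This number bounds $w$. Hence $D=\min\{T,LC/(2+\log_{1/\gamma}T)\}$ is either below $R/H$ or at most $\Phi_R(C)$. ∎

*Proof of Corollary 2.* **(a)** Put $\nu=R_K^2/(LT)$ and $p_k=\nu^{1-2^{k-1}}$. Then $p_1=1$, $p_{k+1}=p_k^2/\nu$ and $p_K=R_K/T$. Take $\chi_k=2p_k$ for $2\le k\le K$, and $R=2KR_K$. For large $T/L$ we have $\nu\ge2$ and $\sqrt{2LHT}\le R\le T$.

For $D\in[R,T]$, choose $k\ge2$ with $p_k\le R_K/D<p_{k-1}$. Then $h^+\ge K\chi_k\ge H_k$ and $h^-<p_{k-1}^2/\nu=\chi_k/2$. Thus $w\ge z_k^+-z_k^-\ge1/2$. It follows that $\Phi_R(C)\le\max\{R,2LC\}$, and Theorem 1 applies.

**(b)** Put $R=\max\{2^{13}\kappa Q,\sqrt{2LKT}\}$ and $\omega=2^{-12}/\kappa$. It suffices to show $R\ge\omega^2R_K/(4K^3)$, so we may assume $R\le T$.

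For $D\in[R,T]$, apply Theorem 2(a) with $C=Dw(D)/L$. It gives $2^{-11}D\le2^{-13}D+\kappa Dw(D)$, so $w(D)\ge\omega$. Some $k$ therefore has $z_k^+-z_k^-\ge\omega/K$. This implies $h^+\ge\omega\chi_k/K$ and $h^-\le K\chi_k$. Equivalently,

$$D\in[d_k,\ Ad_k^2],\qquad\text{where }d_k=\sqrt{\frac{LT}{K\chi_k}}\ \text{ and }\ A=\frac{K^2R}{\omega LT}.$$

So these $K$ intervals cover $[R,T]$.

Define the increasing sequence $F_1=2KR/\omega$ and $F_{m+1}=2AF_m^2$. The first interval ends at $KR/\omega$ and contains no $F_m$. No interval contains two of them. Hence $F_K>T$, and

$$\frac RL\le2AT<2AF_K=(2AF_1)^{2^{K-1}}=\Big(\frac{4K^3R^2}{\omega^2LT}\Big)^{2^{K-1}}.$$

Rearranging gives $(R/L)^{2-2^{1-K}}\ge\omega^2T/(4K^3L)$, which implies the claim. ∎

## Appendix E: Proof of Theorem 3

A *block* is one of the scheduled runs of a single list. The *intensity* of a click count is the sum of the conditional click probabilities, given the served lists.

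Apply Lemma 1 with $\Lambda=\ln(2KT^4)$ to every interval of rounds, every position and every $\xi=2^{-j}$ with $0\le j<T$. With probability at least $1-1/T$, every count $X$ with intensity $\mu$ then satisfies

$$|\sqrt X-\sqrt\mu|\le g.\tag{7}$$

Indeed, for $\mu\ge\Lambda$, choosing $\xi\in(\frac12\sqrt{\Lambda/\mu},\sqrt{\Lambda/\mu}]$ gives $|X-\mu|\le3\sqrt{\mu\Lambda}$. For $\mu<\Lambda$, choosing $\xi=1$ gives $X\le3\Lambda$. The failure event contributes at most $K$ to the regret, and we assume (7) from now on.

We use three consequences.

- **(F1)** Since $M\ge4g^2$, we have $\mu\le\frac94\max\{M,X\}$. If $X\ge M$, then also $\mu\ge X/4$.
- **(F2)** A count that beats another has the larger intensity per round.
- **(F3)** Let two counts have lengths $n'\le n$ and intensities $\mu'$ and $\mu$. Suppose $\mu'/n'\ge(1-\varepsilon/2)v$ and $\mu/n\le(1-\varepsilon)v$ for some $v$, and $\mu'>256g^2/\varepsilon^2$. Then the first beats the second. This holds because $\sqrt{\mu'/n'}-\sqrt{\mu/n}\ge\frac\varepsilon4\sqrt{\mu'/n'}>4g/\sqrt{n'}$.

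In a block of length at least $2C/\varepsilon$, every intensity is at least $1-\varepsilon/2$ times its value without attack. Call an epoch *long* if $n\ge2C/\varepsilon$. Note that $M\le n_m\le n$. Within a stage, let $p\le K$ be the number of leading positions on which $a$ agrees with $a^*$.

**Lemma 5.** *A long epoch that passes has floor $k\le p$.*

*Proof.* Suppose $k>p$. Item $j=p+1$ is at some position $s>p+1$ of $a$. Every other item outside the first $p$ positions is less attractive than $j$.

If $s\le k$, then $X_s$ has intensity per round at least $(1-\varepsilon/2)v(a,s)$. By Assumption 2, that of $Y_s$ is at most $(1-\varepsilon)v(a,s)$.

If $s>k$, put $b=a[k,s]$. Then $Z_s$ has intensity per round at least $(1-\varepsilon/2)v(b,k)$, and that of $Z_k$ is at most $(1-\varepsilon)v(b,k)$.

In both cases a check fails, by (F2). ∎

**Lemma 6.** *No epoch fails in a stage with $M\ge M^*=\max\{2C/\varepsilon,\ 2^{12}g^2/(u\varepsilon^2)\}$.*

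*Proof.* All blocks have length at least $2C/\varepsilon$. In the initial sorting, each item $j\le K$ has intensity at least $Mu/2$. By Assumption 2 and (F3), it receives more clicks than each $i>j$. Hence $p=K$.

Consider an epoch with floor $k\ge1$. By Assumption 2, the two rate conditions of (F3) hold in every check. It remains to show that $Z_k$ and each $Y_m$ have intensity at least $M/8$.

Each $Z_s$ has intensity at most $nv_k^*$, and some $Z_s\ge M$. So $nv_k^*\ge M/4$ by (F1), and $Z_k$ has intensity at least $M/8$.

For $2\le m\le k$, we claim that $n_mv_m^*\ge M/4$. If $X_m\le M$, then $n_m=n$ and $v_m^*\ge v_k^*$. Otherwise, Assumption 2 and (F1) give $nv_m^*\ge X_m/4$, while $n_m\ge nM/X_m$. Finally, $v(a[m-1,m],m)\ge v_m^*$ by Assumption 1. So $Y_m$ has intensity at least $M/8$. ∎

**Lemma 7.** *If an epoch follows a long epoch of the same stage, each of its blocks has regret at most $9\sigma M$.*

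*Proof.* A list that agrees with $a^*$ on its first $k-1$ positions has regret at most $V_k$ per round.

Suppose that $k\le p$ and that, in a long epoch, the scan at position $k+1\le K$ finds no count of at least $M$. One scanned list agrees with $a^*$ through position $k+1$. So (F1) gives $nv_{k+1}^*\le\frac92M$, and hence

$$nV_k\le\tfrac92\sigma M.\tag{8}$$

The previous epoch had parameter $n/2$ and passed with a floor below $K$. By Lemma 5, that floor is at most $p$. Applying (8) to that epoch gives $nV_p\le9\sigma M$. This bounds the blocks of step 1 with $k\ge p$, and those of step 2 with $m>p$.

A block of step 1 with $k<p$ is reached only when (8) applies. For a block of step 2 with $m\le p$, (F1) gives $nv_m^*\le\frac92\max\{M,X_m\}$. Also $n_m\le2nM/\max\{M,X_m\}$. Its regret is therefore at most $n_mV_{m-1}\le\sigma n_mv_m^*\le9\sigma M$. ∎

*Proof of Theorem 3.* An epoch has at most $2KL$ blocks, and a round has regret at most $V_1\le\sigma$. Within a stage, the values of $n$ up to and including the first long epoch sum to $O(M+C/\varepsilon)$. Lemma 7 covers the $O(\log T)$ later epochs. Including the sorting, a stage thus has regret $O(KL\sigma(M\log T+C/\varepsilon))$.

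There are $O(\log T)$ stages. The value of $M$ doubles between stages and, by Lemma 6, never exceeds $\max\{M_0,2M^*\}$. Summing gives the stated bound for all rounds before the ranker commits to a list.

If the ranker commits, the floor is $K$, so $n\bar v\ge M_0/4$ by (F1). When $C\le\varepsilon M_0/(8\bar v)$, this epoch is long. Lemma 5 then gives $p=K$, and there is no further regret.

If $\bar v\le M_0/T$, any larger budget has $C\ge\varepsilon T/8$. The regret is then at most $\sigma T\le8\sigma C/\varepsilon$. ∎

## Appendix F: Proof of Theorem 4

Take $\alpha(1)=0.6$ and $\alpha(2)=0.55$. Give the other items distinct decreasing values in $[0.1,0.3]$. Call a list *special* if it begins with $(2,1)$. On every other list that shows item 1, the attacker replaces that item with probability $1/3$ by an item of zero attractiveness. Let $v'$ be the click model that the ranker observes.

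Let $f$ be the cascade model with $\alpha(1)$ lowered to $0.4$. Its sorted list is $a^\circ=(2,1,3,4,\dots)$. We have $v'=f$ on non-special lists. On special lists, $v'/f$ equals $1$ at position 1, $3/2$ at position 2, and $2/3$ at later positions. So $v'(a,k)$ depends only on the first $k$ items, and $v'(a^\circ,k)$ is positive and decreasing in $k\le K$. Three properties remain to be checked for the order $2,1,3,4,\dots$.

*The sorted list is optimal.* Sorting is optimal in a cascade model with abandonment, by exchanging neighbors. On a special list, let $\theta\le1$ be the click probability of a user who reaches position 3. If item 1 has attractiveness $x$, the list has value

$$0.55+0.225\big(x+(1-x)\theta/2\big).$$

Thus $a^\circ$ is the best special list. Its value under $v'$ exceeds its value under $f$ by at least $0.0225>1/45$. Every non-special list therefore has regret at least $1/45$ under $v'$.

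*Exchanging an item for a worse one strictly lowers the click probability at its position.* This holds for $f$. It can fail for $v'$ only if the exchange raises the ratio $v'/f$. At a position $k\ge3$ of a special list, both exchanged items lie outside $\{1,2\}$, so the list stays special. The only remaining case is position 2, when $(1,2,\dots)$ becomes $(2,1,\dots)$. There the probability falls from $0.165$ to $0.135$.

These finitely many strict inequalities give Assumption 1. They also give Assumption 3 of Lattimore et al. (2018), which requires each ratio of click probabilities to be at least the ratio of the items' attractiveness scores. It suffices to assign scores in the stated order that are sufficiently close together.

*If $a(k)=a^\circ(k)$, then $v'(a,k)\ge v'(a^\circ,k)$.* This is their Assumption 4. For $k=1$ it is an equality. For $k=2$, special lists give $0.135$, and other lists give at least $0.5\cdot0.7\cdot0.4=0.14$. For $k\ge3$,

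$$v'(a,k)\ge\tfrac23f(a,k)\ge\tfrac23f(a^\circ,k)=v'(a^\circ,k).$$

The attacked ranker sees exactly the feedback of $v'$. It therefore chooses non-special lists in at most $45R'$ rounds in expectation. Each such round costs the attacker at most $1/3$ in expectation. In every other round, the suboptimal item 2 is on top. ∎
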